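\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{The cost of memory in learning to price a service system\\ with balking customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a multi-server queue whose operator posts prices and never sees the customers who balk. Service requirements are i.i.d.\ with an unknown law. Demand is unknown and may vary arbitrarily over time, and each customer follows a joining rule that is monotone in price and waiting time. We ask how much the memory of the queue adds to the cost of learning a price. Suppose that traffic is bounded and that the workloads forget earlier prices within $\tau\ge\log T$ periods. We give an algorithm whose regret over $T$ periods, against the best fixed price, is $\mathcal O(\tau^{1/3}T^{2/3}\log T)$. For time-varying Poisson demand with light-tailed service and a stability condition, $\tau$ is logarithmic. The resulting rate $T^{2/3}$ is optimal up to logarithms, and is the same as without congestion. Standard batching gives $T^{3/4}$. We also determine the cost of long memory for policies that reprice once per period using only sales totals. With bounded traffic, patience and service requirements, their minimax regret is $\min\{\tau,T^{1/4}\}^{1/3}\,T^{2/3}$ up to a logarithmic factor.

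\medskip\noindent
{\bf Keywords.} Revenue maximization $\circ$ Unobserved balking $\circ$ Non-stationary demand $\circ$ Coupling $\circ$ Minimax regret
\end{abstract}

\section{Introduction}

This paper is about an operator who sells access to a queue and has to find a good price by trial. Customers who find the price or the wait too high leave unseen. Those who join occupy a server, so the sales recorded at one price depend on the prices tried before it. Our aim is to determine what this memory costs.

\medskip
{\it Stationary and adversarial markets~---} Two lines of work bear on this question.
\begin{itemize}
\item[$\circ$] In the queueing literature the market is stationary and the benchmark is a steady-state optimum. Chen, Liu and Hong \cite{CLH,CHL} learn a price and a capacity by stochastic gradient methods. Balking, which goes back to Naor \cite{Naor}, is treated by parametric estimation in \cite{PR}, and nonparametrically for threshold policies in \cite{CHL26}. Our starting point is the work of Bodas, Honnappa, Mandjes and Ravner \cite{BHMR}, who build a gradient estimator from effective arrivals alone. They assume one server, a known arrival rate and joining probability, and strongly concave revenue. They name the removal of each of these three assumptions as a direction for future work.
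\item[$\circ$] In adversarial posted pricing nothing is assumed about demand, but there is no congestion. Kleinberg and Leighton \cite{KL} show that the minimax regret is $T^{2/3}$ up to logarithms.
\end{itemize}

{\it Our setup~---} We drop all three assumptions of \cite{BHMR}, and stationarity as well. Demand is a list of potential customers, possibly random, that is fixed before the operator acts. We keep two features of their model: service requirements are i.i.d., and, as in their examples, a lower price or a shorter wait never deters a customer. There may be no steady state and no gradient, so a different algorithm is needed.

\medskip
{\it Online learning with memory~---} The general method for bandit problems with memory is to hold each action for a long batch \cite{ADT}. Chawla et al.\ \cite{CDKN} use it to compete with finitely many scheduling mechanisms. On a grid of $K$ prices batching leads to regret of order $K^{1/3}T^{2/3}+T/K$, which is $T^{3/4}$ at best. The first term is unavoidable when every switch has unit cost \cite{DDKP}.

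The work closest to ours in method is that of Koren, Livni and Mansour \cite{KLM}. They obtain $T^{2/3}$ when the cost of a switch is the distance moved, and apply this to buyers who wait for a lower price. A queue does not have that property. An arbitrarily small price change can reverse one customer's decision, and so change the workload by a full service time.

\medskip
{\it Contributions~---} We separate the results from the techniques.
\begin{itemize}
\item[(1)] {\it Short memory costs only logarithmic factors.} If traffic is bounded and memory fades within $\tau\ge\log T$ periods (Assumption~\ref{ass}), our algorithm has regret $\mathcal O((M\tau)^{1/3}T^{2/3}\log T)$ against every price schedule with at most $M$ constant pieces (Theorem~\ref{thm:main}). It uses only the number of sales in each period, together with $T$, $M$ and upper bounds on $\tau$ and the traffic. We prove $\tau=\mathcal O(\log T)$ for time-varying Poisson demand with light-tailed service and a stability condition. The same holds for deterministic customer lists with bounded traffic and patience under, for instance, Gamma service. The exponent $2/3$ is optimal among all policies, and congestion alone forces it, even if valuations take only two known values (Theorem~\ref{thm:low}).

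\item[(2)] {\it Long memory has a polynomial cost.} For policies that reprice once per period from sales totals, we prove a lower bound of order $\tau^{1/3}T^{2/3}$ for $\tau\le T^{1/4}$ (Theorem~\ref{thm:long}). With bounded traffic, patience and service requirements this determines their minimax regret, up to a logarithm, for every $\tau\ge\log T$ (Corollary~\ref{cor:all}). If service requirements may depend on valuations, no policy has sublinear regret (Proposition~\ref{prop:lin}).

\item[(3)] {\it Techniques.} The main new device is a {\it sale}. Before choosing among a range of prices, the operator posts the lowest price of that range until the queue has forgotten its past. The workload then does not depend on which price of the range was used before. A lower price cannot reduce the expected cumulative number of sales, so the loss per customer is at most the width of the range. This brings the problem within reach of the tree-based sampling of \cite{KLM}. We give a version of their scheme that has a deterministic timetable and needs no rebalancing of weights. The lower bound in (2) rests on a queue that stores a sale in the phase of its server and releases it later, among other sales.
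\end{itemize}

Section~\ref{sec:model} gives the model and the algorithm. Section~\ref{sec:queue} contains the two couplings that we need, and Section~\ref{sec:est} analyzes the estimator. The regret bounds are in Section~\ref{sec:regret} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:end} lists open questions. The longer proofs are in Appendix~\ref{app}.

\section{Model and objectives}\label{sec:model}

\subsection{System dynamics}

There are $s\ge1$ identical servers, working first-come-first-served and initially idle. The horizon is $[0,T)$ for an integer $T\ge3$, and the intervals $[m,m+1)$ are called {\it slots}. Prices lie in $[0,1]$.

The {\it demand} is a finite, possibly random, list of potential customers. Customer $i$ has an arrival time $a_i$, nondecreasing in $i$, and a {\it joining set} $\mathcal J_i\subset[0,1]\times[0,\infty)$. We require that
\[
(p,v)\in\mathcal J_i,\quad 0\le p'\le p,\quad 0\le v'\le v\qquad\Longrightarrow\qquad(p',v')\in\mathcal J_i .
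\]
The customer joins if and only if $(p,V)\in\mathcal J_i$, where $p$ is the posted price and $V$ is the waiting time, that is, the smallest of the $s$ workloads. Simultaneous arrivals face the same price and decide in list order. A customer with {\it valuation} $r$ and {\it patience} $w$ has $\mathcal J_i=[0,r]\times[0,w]$.

Customer $i$ has a service requirement $S_i$. The $S_i$ are i.i.d.\ with distribution function $G$, and are independent of the demand. Demand and requirements together form the {\it environment}, which is independent of the operator's randomization. Workload vectors are always sorted, and at time $t$ they exclude the arrivals at $t$.

\begin{example}\label{ex:P}
Potential customers arrive as a Poisson process with intensity $\lambda(t)\le\lambda$. One who arrives at time $t$ joins if an independent uniform variable is at most $H_t(p,V)$, where $H_t$ is nonincreasing in both arguments. We assume that $\E e^{\theta S}<\infty$ for some $\theta>0$. We also assume that $H_t(0,v)\le\bar H(v)$ for a nonincreasing $\bar H$ with $\lambda\bar H(\infty)\,\E S<1$. Apart from this, $\lambda(t)$ and $H_t$ are arbitrary. All numerical examples of \cite{BHMR} are of this form, after restricting prices to a bounded range and rescaling. \hfill$\blacklozenge$
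\end{example}

\begin{example}\label{ex:D}
The demand is any deterministic list with at most $\Lambda$ customers per slot, none of whom accepts a wait above $w$. We assume that $\E e^{\theta S}<\infty$ for some $\theta>0$, and that $G(x)>0$ for all $x>0$. \hfill$\blacklozenge$
\end{example}

\subsection{Objective function}

A {\it policy} sets the price at time $t$ from the arrival times and requirements of those who joined before $t$, and from private randomization. It is {\it slot-level} if the price is constant in each slot and depends on the past only through the number of joiners in each earlier slot. A {\it schedule} is a deterministic price path $\pi$.

For an interval $I$, let $N(I)$ be the number of potential customers in $I$. Let $N^\pi(I)$ and $\Phi^\pi(I)$ be the number of joiners and the revenue under $\pi$, and let $\Phi(I)$ be the revenue of the policy. Let $\Pi_M$ be the set of schedules that are constant on each of at most $M$ half-open intervals partitioning $[0,T)$. The {\it regret} is
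\[
R_M(T):=\sup_{\pi\in\Pi_M}\E\,\Phi^\pi[0,T)-\E\,\Phi[0,T).
\]
The benchmark runs its own queue. The case $M=1$ compares with the best fixed price.

\begin{ass}\label{ass}
There are a number $\Lambda\ge1$ and an integer $\tau\ge1$ with the following properties.
\begin{itemize}
\item[(a)] {\it Bounded traffic.} $\E e^{N(I)}\le e^{\Lambda|I|}$ for every interval $I$ with integer endpoints.
\item[(b)] {\it Memory fades within $\tau$.} For every integer $a\in[0,T-\tau]$ there is an event of probability at least $1-T^{-2}$, determined by the environment, on which any two schedules that agree on $[a,a+\tau)$ produce the same workloads at time $a+\tau$.
\end{itemize}
\end{ass}

Both properties persist when $\Lambda$ and $\tau$ are increased. Part (a) implies $\E N(I)\le\Lambda|I|$. It holds in Example~\ref{ex:D}, and in Example~\ref{ex:P} with $\Lambda=\max\{1,(e-1)\lambda\}$. Part (b) is verified for both examples in Section~\ref{sec:forget}.

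\subsection{Learning algorithm}\label{sec:alg}

The inputs are $T$, $M$, $\Lambda$ and $\tau$. If $T<8M\tau$, post any fixed price. Otherwise let $K=2^D$ be the largest power of two with $K^3\le T/(M\tau)$. The {\it arms} are $k\in\{0,\dots,K-1\}$, and arm $k$ stands for the price $k/K$. For $0\le h\le D$, the level-$h$ {\it cell} $A_h(k)$ consists of the $2^h$ arms whose binary digits $h,\dots,D-1$ agree with those of $k$.

Time is divided into {\it rounds} $j=0,1,\dots$ of $2\tau$ slots. Successive groups of $K/2$ rounds are {\it epochs}. Let $n$ be the number of rounds in complete epochs; after these, post any price. Put
\[
d(j):=1+\max\{h\le D-1:\ 2^h\text{ divides }j\},\qquad B:=6\Lambda\tau,\qquad \eta:=\sqrt{M/(nK)} .
\]
Each arm has a weight $\omega(k)$, initially $1/K$. Round $j$ has four steps.
\begin{enumerate}
\item If an epoch starts, normalize the weights to sum to one, and then replace each $\omega(k)$ by $(1-1/T)\,\omega(k)+1/(KT)$.
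\item Keep the digits $d(j),\dots,D-1$ of the previous arm. For $h=d(j)-1,\dots,0$, draw digit $h$ by choosing one of the two halves of the current level-$(h+1)$ cell, with probabilities proportional to their total weights. Call the resulting arm $k_j$.
\item Post $k_j/K$ for $\tau$ slots. Then hold a {\it sale}: post $\min A_{d(j+1)}(k_j)/K$ for $\tau$ slots.
\item Let $\varphi_j$ be the revenue of the round. Let $q_{j,h}$ be the probability that the most recent draw of digit $h$ gave to its actual outcome, and put $Q_j:=\prod_{h<D}q_{j,h}$. Multiply $\omega(k_j)$ by
\[
\exp\bigl(-\eta\,(1-\min\{\varphi_j/B,1\})/Q_j\bigr).
\]
\end{enumerate}
This policy is slot-level. Digit $h$ is redrawn exactly in the rounds divisible by $2^h$, so large price changes and deep discounts are both rare. The sale price is the lowest price that the next draw can produce. The updates are those of Exp3 \cite{ACFS} with weight sharing \cite{HW}.

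\section{The effective arrival and workload processes}\label{sec:queue}

We use two couplings. To compare prices, we assign service requirements in order of joining. To compare histories, we attach them to the potential customers.

\subsection{Coupling of systems with different prices}

Comparisons of the following type are classical for queues with impatience \cite{BE}, and the same indexing underlies \cite[Section 3.2]{BHMR}. We include the proof because we need it for arbitrary demand. Here we also allow the price $\infty$, at which nobody joins.

\begin{lemma}\label{lem:mono}
Start two systems at time $a$ with workload vectors $x\le x'$, and run them under schedules $\pi\le\pi'$. For every $b>a$, the expected number of joiners in $[a,b)$ is at least as large in the first system as in the second.
\end{lemma}

\begin{proof}
Condition on the demand. A customer's requirement is independent of everything that determines whether that customer joins. The law of each system is therefore unchanged if we draw a single i.i.d.\ sequence $S'_1,S'_2,\dots$ and give $S'_m$ to the $m$-th joiner in both.

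Let $i_m$ be the list position of the $m$-th joiner in the first system. Let $z_m$ be the sorted vector of times at which the servers finish the work accepted up to and including that joiner. Define $i'_m$ and $z'_m$ for the second system. We show by induction that $i_m\le i'_m$ and $z_m\le z'_m$ whenever the second system has an $m$-th joiner. For $m=0$ this follows from $x\le x'$.

Let $i=i'_m$, so that $i>i'_{m-1}\ge i_{m-1}$. If the first system has no $m$-th joiner before $i$, then $i$ faces a price and a wait there that are no larger than in the second system, and so joins. Thus $i_m\le i'_m$. The vector $z_m$ is obtained by replacing the smallest entry $z$ of $z_{m-1}$ by $\max\{z,a_{i_m}\}+S'_m$ and sorting. This operation is monotone in $z_{m-1}$ and in $a_{i_m}$, which gives $z_m\le z'_m$.
\end{proof}

\subsection{Coupling of systems with different histories}\label{sec:forget}

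Fix $w\ge0$. Let $X_m$ be the total requirement of the potential customers in slot $m$. Let $Y_m$ be the part of $X_m$ due to those who would accept some wait above $w$. The next proposition is proved in Appendix~\ref{app:forget}.

\begin{propn}\label{prop:forget}
Suppose that the demands in different slots are independent. Suppose also that for some $\theta,\delta>0$, $c_0<\infty$ and $\rho<1$, and for all $m$,
\[
\E e^{\theta X_m}\le c_0,\qquad \E e^{\theta(Y_m-1)}\le\rho,\qquad \Pp(X_m\le1/3)\ge\delta .
\]
Then memory fades within $\lceil C\log T\rceil$, where $C\ge1$ depends only on $w,\theta,\delta,c_0,\rho$.
\end{propn}

\setcounter{example}{0}
\begin{example}{\it (Continued)}
Choose $w$ with $\lambda\bar H(w)\E S<1$, and then $\theta$ so small that $\lambda\bar H(w)(\E e^{\theta S}-1)<\theta$. Since $X_m$ and $Y_m$ are compound Poisson, the first two conditions hold. The third holds with $\delta=e^{-\lambda}$. \hfill$\blacklozenge$
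\end{example}

\begin{example}{\it (Continued)}
Here $Y_m=0$. We may take $c_0=(\E e^{\theta S})^\Lambda$ and $\delta=G(1/(3\Lambda))^\Lambda$. \hfill$\blacklozenge$
\end{example}

\section{Analysis of the loss estimator}\label{sec:est}

In this section there is no queue. We fix deterministic losses $\ell_j(k)\in[0,1]$ and suppose that Step~4 uses $\ell_j(k_j)$ in place of $1-\min\{\varphi_j/B,1\}$. The weights are then multiplied by $\exp(-\eta\widehat\ell_j(k))$, where
\[
\widehat\ell_j(k):=\ell_j(k)\,\one\{k_j=k\}/Q_j .
\]
Let $\omega_j$ be the weights in round $j$ after Step~1, and let $P_j$ be their normalization. Write $\Omega_j(A):=\sum_{k\in A}\omega_j(k)$ and $Q_{j,h}:=\prod_{i=h}^{D-1}q_{j,i}$. The arm $k_j$ is not drawn from $P_j$, because its higher digits were drawn in earlier rounds. The next two lemmas control this discrepancy. The first has a counterpart in \cite{KLM}.

\begin{lemma}\label{lem:one}
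For every $h<D$ and every level-$h$ cell $A$, we have $\E[\one\{k_j\in A\}/Q_{j,h}]=1$. Consequently $\E[1/Q_{j,h}]=K2^{-h}$ and $\E\,\widehat\ell_j(k)=\ell_j(k)$.
\end{lemma}

\begin{proof}
The digit $i$ in force in round $j$ was drawn in round $j_i:=2^i\lfloor j/2^i\rfloor$. These draws take place in the order $i=D-1,\dots,h$. Condition on everything before the draw of digit $i$, and suppose that the higher digits agree with $A$. The factor $\one\{\text{digit }i\text{ agrees with }A\}/q_{j,i}$ then has conditional mean one. Removing the factors one at a time, starting with the last, proves the identity. Summing over the $K2^{-h}$ cells gives the second claim, and taking $h=0$ gives the third.
\end{proof}

\begin{lemma}\label{lem:ratio}
In every round,
\[
1-\eta\sum_{h<D}\frac{2^h}{Q_{j,h}}\ \le\ \frac{P_j(k_j)}{Q_j}\ \le\ 1 .
\]
\end{lemma}

\begin{proof}
Write $A_h=A_h(k_j)$ and $p_{j,h}:=\Omega_j(A_h)/\Omega_j(A_{h+1})$. Then $P_j(k_j)=\prod_hp_{j,h}$, while $q_{j,h}=\Omega_{j_h}(A_h)/\Omega_{j_h}(A_{h+1})$. The rounds $j_h,\dots,j$ lie in one epoch, and all of them use arms in $A_h$. Between $j_h$ and $j$, therefore, only weights in $A_h$ change, and they decrease. It follows that
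\begin{equation}\label{eq:pq}
\frac{\Omega_j(A_h)}{\Omega_{j_h}(A_h)}\le\frac{p_{j,h}}{q_{j,h}}\le1 .
\end{equation}
This proves the upper bound.

Now let $j_h\le m<j$. Round $m$ reduces the weight of $A_h$ by at most $\eta\,\omega_m(k_m)/Q_m$. By the upper bound in \eqref{eq:pq} for round $m$, and since $Q_{m,h}=Q_{j,h}$,
\[
\omega_m(k_m)=\Omega_m(A_h)\prod_{i<h}p_{m,i}\le\Omega_{j_h}(A_h)\prod_{i<h}q_{m,i}=\Omega_{j_h}(A_h)\,\frac{Q_m}{Q_{j,h}} .
\]
There are fewer than $2^h$ such rounds, so \eqref{eq:pq} gives $p_{j,h}/q_{j,h}\ge1-\eta2^h/Q_{j,h}$. Finally, $\prod_hx_h\ge1-\sum_h(1-x_h)$ for $x_h\in[0,1]$.
\end{proof}

\begin{propn}\label{prop:bandit}
Let $u_0,\dots,u_{n-1}$ be a deterministic sequence of arms that changes at most $M-1$ times, and only between epochs. Then
\[
\E\sum_{j<n}\ell_j(k_j)-\sum_{j<n}\ell_j(u_j)\le(3\log T+D+1)\sqrt{MnK}.
\]
\end{propn}

\begin{proof}
We have $\langle P_j,\widehat\ell_j\rangle=\ell_j(k_j)P_j(k_j)/Q_j$. Lemmas~\ref{lem:one} and~\ref{lem:ratio} thus bound the bias and the variability:
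\begin{equation}\label{eq:bv}
\E\,\ell_j(k_j)-\E\langle P_j,\widehat\ell_j\rangle\le\eta KD,\qquad \E\langle P_j,\widehat\ell_j^{\,2}\rangle\le\E[1/Q_j]=K .
\end{equation}
Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\log y\le y-1$. These show that Step~4 increases the logarithm of the normalized weight of any arm $u$ by at least
\[
\eta\langle P_j,\widehat\ell_j\rangle-\eta\widehat\ell_j(u)-\tfrac12\eta^2\langle P_j,\widehat\ell_j^{\,2}\rangle .
\]
Sum this over a maximal run of epochs on which $u_j=u$. The normalized weight of $u$ starts at $1/(KT)\ge T^{-2}$ or more, and ends at $1$ or less. Each application of Step~1 lowers its logarithm by at most $1/(T-1)$. There are at most $M$ runs and at most $T/2$ epochs, so
\[
\sum_j\bigl(\langle P_j,\widehat\ell_j\rangle-\widehat\ell_j(u_j)\bigr)\le\frac{3M\log T}{\eta}+\frac\eta2\sum_j\langle P_j,\widehat\ell_j^{\,2}\rangle .
\]
Take expectations, apply \eqref{eq:bv} and Lemma~\ref{lem:one}, and substitute the value of $\eta$.
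\end{proof}

\section{Regret analysis}\label{sec:regret}

We now return to the queue. In Sections~\ref{sec:R1}--\ref{sec:R} we impose Assumption~\ref{ass} with $\tau\ge\log T$, and until Theorem~\ref{thm:main} we also suppose that $T\ge8M\tau$.

Let $\sigma_k$ be the schedule that Step~3 would produce if the arm were $k$ in every round; it includes the sales. Let $g_j(k)$ be the revenue of $\sigma_k$ in round $j$. The table $(g_j(k))$ depends only on the environment.

Let $\mathcal G$ be the event that every window $[i\tau,(i+1)\tau)\subset[0,T)$ has the property in Assumption~\ref{ass}(b) and contains at most $3\Lambda\tau$ potential customers. By Markov's inequality, a window contains more with probability at most $e^{-2\Lambda\tau}\le T^{-2}$. Hence $\Pp(\mathcal G^c)\le2/T$. Since $x^+\le e^x$,
\begin{equation}\label{eq:bad}
\E\bigl[N[0,T)\,\one_{\mathcal G^c}\bigr]\le\Lambda T\,\Pp(\mathcal G^c)+\E\bigl(N[0,T)-\Lambda T\bigr)^+\le3\Lambda .
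\end{equation}

Fix $\pi\in\Pi_M$. If $p$ is the value of $\pi$ at the start of the epoch containing round $j$, put $u_j:=\min\{\lfloor Kp\rfloor,K-1\}$. We split the regret against $\pi$ into the cost of rounding and discounting, and the cost of learning:
\[
R^{(1)}:=\E\,\Phi^\pi[0,T)-\E\sum_{j<n}g_j(u_j),\qquad R^{(2)}:=\E\sum_{j<n}g_j(u_j)-\E\,\Phi[0,T).
\]

\subsection{Analysis for $R^{(1)}$}\label{sec:R1}

\begin{lemma}\label{lem:R1}
$R^{(1)}\le\Lambda T(D+2)/(2K)+\Lambda M(K+1)\tau+3\Lambda$.
\end{lemma}

\begin{proof}
For each piece of $\pi$, let $I$ be the union of the complete epochs contained in it. At most $MK\tau$ slots lie outside these intervals, and $\pi$ earns at most $\Lambda MK\tau$ there in expectation.

Consider a nonempty $I=[a,b)$, on which $\pi=p$ and $u_j=k$. Let $\pi'$ equal $\sigma_k$ before $a$, and $p$ from $a$ on. On $\mathcal G$, the schedules $\pi$ and $\pi'$ have the same workloads at time $a+\tau$, and so the same revenue on $[a+\tau,b)$. Therefore
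\[
\E\,\Phi^\pi(I)\le p\,\E N^{\pi'}(I)+\Lambda\tau+\E[N(I)\one_{\mathcal G^c}].
\]
Now $\sigma_k\le\pi'$ everywhere, and the two schedules coincide on $[0,a)$. Lemma~\ref{lem:mono}, applied on $[0,b)$, gives $\E N^{\pi'}(I)\le\E N^{\sigma_k}(I)$. Moreover,
\[
p\,\E N^{\sigma_k}(I)-\E\,\Phi^{\sigma_k}(I)\le\Lambda\int_I(p-\sigma_k(t))\,{\rm d}t .
\]
In round $j$ the integrand is at most $1/K$ before the sale, and at most $2^{d(j+1)}/K$ during it. Within an epoch, $d(j+1)$ equals $h$ exactly $2^{D-1-h}$ times for $1\le h<D$, and equals $D$ once. So $2^{d(j+1)}$ has average $D+1$, and the integral is at most $|I|(D+2)/(2K)$. Sum over the at most $M$ intervals and use \eqref{eq:bad}.
\end{proof}

\subsection{Analysis for $R^{(2)}$}

\begin{lemma}\label{lem:R2}
$R^{(2)}\le6\Lambda\tau(3\log T+D+1)\sqrt{MnK}+3\Lambda$.
\end{lemma}

\begin{proof}
Condition on an environment in $\mathcal G$. We claim that $\varphi_j=g_j(k_j)$, whichever arms were drawn. This is clear for $j=0$. For $j\ge1$, Step~2 gives $A_{d(j)}(k_j)=A_{d(j)}(k_{j-1})$. The sale that ended round $j-1$ was therefore held at the price that $\sigma_{k_j}$ posts in that window. On $\mathcal G$, round $j$ then starts with the same workloads as under $\sigma_{k_j}$. The prices during the round also agree with $\sigma_{k_j}$, which proves the claim.

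On $\mathcal G$ we have $g_j(k)\le B$. The algorithm thus faces the deterministic losses $\ell_j(k)=1-g_j(k)/B$, and Proposition~\ref{prop:bandit} applies. Off $\mathcal G$ we use $\sum_jg_j(u_j)\le N[0,T)$ and \eqref{eq:bad}.
\end{proof}

\subsection{Analysis for $R_M(T)$}\label{sec:R}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} with $\tau\ge\log T$, the algorithm of Section~\ref{sec:alg} satisfies
\[
R_M(T)\le C\Lambda\,(M\tau)^{1/3}\,T^{2/3}\log T,
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Put $x=(M\tau)^{1/3}T^{2/3}$. If $T<8M\tau$, then $R_M(T)\le\Lambda T\le2\Lambda x$. Otherwise the choice of $K$, together with $n\le T/(2\tau)$, gives
\[
T/K\le2x,\qquad MK\tau\le x,\qquad \tau\sqrt{MnK}\le x,\qquad D\le\log T .
\]
Add the bounds of Lemmas~\ref{lem:R1} and~\ref{lem:R2}.
\end{proof}

Combining this with Proposition~\ref{prop:forget} gives the following.

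\begin{cor}\label{cor:ex}
In Examples~\ref{ex:P} and~\ref{ex:D}, for any number of servers and uniformly in $M$,
\[
R_M(T)=\mathcal O\bigl(M^{1/3}T^{2/3}\log^{4/3}T\bigr).
\]
\end{cor}

\begin{remark}
The choice $\Lambda=\log T$, $\tau=\lceil\log^2T\rceil$ requires no knowledge of the system. In both examples it is valid for large $T$, and it replaces $\log^{4/3}T$ by $\log^{8/3}T$. In a stationary market one usually compares with $T\sup_p\Psi(p)$, where $\Psi$ is the steady-state revenue rate. By Lemma~\ref{lem:mono}, a fixed price earns at least as much from an empty start as from a stationary one. So $R_1(T)$ bounds that regret too. \hfill$\spadesuit$
\end{remark}

\subsection{Regret without fading memory}

For comparison we record what batching achieves when Assumption~\ref{ass}(b) is dropped. The proof, in Appendix~\ref{app:batch}, combines the method of \cite{ADT} with Lemma~\ref{lem:mono}.

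\begin{propn}\label{prop:batch}
Let the demand be any list with at most $\Lambda$ customers per slot, none of whom accepts a wait above $w$, and let $S\le S_{\max}$ almost surely. There is a slot-level policy, depending only on $T$ and $\Lambda$, with
\[
R_1(T)\le C\Lambda\bigl(w+S_{\max}+\sqrt{\log T}\bigr)\,T^{3/4},
\]
where $C$ is an absolute constant.
\end{propn}

\section{Lower bounds}\label{sec:lower}

\subsection{Short memory}

There are two separate reasons why the exponent $2/3$ cannot be lowered: the continuum of prices, and congestion. Theorem~\ref{thm:main} shows that they do not compound. Part (a) below is the argument of \cite{KL} in continuous time, and part (b) is a reduction to \cite{DDKP}. Both are proved in Appendix~\ref{app:low}.

\begin{thm}\label{thm:low}
The following statements hold for every policy.
\begin{itemize}
\item[(a)] Fix $s$, a law $G$ with an exponential moment, and $0<\lambda<1/\E S$. For every $M\le T$ there is an instance of Example~\ref{ex:P} with $R_M(T)\ge c\,M^{1/3}T^{2/3}$, where $c>0$ depends only on $\lambda$.
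\item[(b)] Let $s=4$, $S\equiv3/5$ and $T\ge6$. There is a demand with all valuations in $\{3/4,1\}$ that satisfies Assumption~\ref{ass} with $\Lambda=8$ and $\tau=1$, and for which
\[
R_1(T)\ge T^{2/3}/(400\log_2T)-1/2 .
\]
\end{itemize}
\end{thm}

\subsection{Long memory}

The next theorem shows that the factor $\tau^{1/3}$ is necessary for slot-level policies, even with bounded traffic, one server and no waiting room. In the construction, posting the right price at the right moment earns no immediate sale. It only advances the server by half a service time. The server keeps this lead for up to $2L$ slots, and then turns it into one extra sale. That sale is hidden among a random number of others, whose spread is of order $L$. A related difficulty arises in bandit problems with anonymous delayed feedback \cite{CGM}. The proof is in Appendix~\ref{app:long}.

\begin{thm}\label{thm:long}
Let $s=1$ and $S\equiv1/8$, and let $1\le L\le T^{1/4}$ be an integer. For every slot-level policy there is a deterministic list, with at most $24$ customers per slot and all of patience zero, such that memory fades within $2L$ and
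\[
R_1(T)\ge L^{1/3}T^{2/3}/1500 .
\]
\end{thm}

\begin{cor}\label{cor:all}
Let $\tau\ge\log T$ be an integer. Consider all systems with deterministic demand, at most $24$ customers per slot, accepted waits and service requirements at most $1$, and memory that fades within $\tau$. Let $R^*$ be the minimax value of $R_1(T)$ over this class for slot-level policies. There are absolute constants $c,C>0$ such that
\[
c\,\min\{\tau,T^{1/4}\}^{1/3}\,T^{2/3}\ \le\ R^*\ \le\ C\,\min\{\tau,T^{1/4}\}^{1/3}\,T^{2/3}\log T .
\]
\end{cor}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} if $\tau\le T^{1/4}$ and Proposition~\ref{prop:batch} otherwise. For the lower bound, take $L=\min\{\lfloor\tau/2\rfloor,\lfloor T^{1/4}\rfloor\}$ in Theorem~\ref{thm:long}.
\end{proof}

\subsection{Dependent service requirements}

Lemma~\ref{lem:mono} fails if the customers attracted by a lower price bring longer jobs. The usual bisection argument for threshold functions \cite{Lit} shows that learning can then be impossible.

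\begin{propn}\label{prop:lin}
Suppose that the list also prescribes each customer's requirement. For every policy there is a single-server instance with three customers per slot, in which the system is empty at the end of each slot and $R_1(T)\ge T/4$.
\end{propn}

\begin{proof}
All customers have patience zero. Start with the interval $(9/10,1)$. At the start of each slot a customer arrives whose valuation is the midpoint of the current interval. A fair coin sets the requirement to $1/8$ or $7/8$. We keep the lower open half of the interval in the first case, and the upper open half in the second. Two more customers, with valuation $1$ and requirement $1/8$, arrive $1/4$ and $1/2$ time units into the slot.

A price in the final interval admits the first customer of a slot exactly when the job is short. Its revenue is at least $0.9\cdot2.5=2.25$ per slot on average. Under any policy, the admission of the first customer is independent of the coin. The expected number of joiners is then at most $2$ either way, and so is the expected revenue. Some outcome of the coins therefore gives regret at least $T/4$.
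\end{proof}

\section{Concluding remarks}\label{sec:end}

When the queue forgets quickly, a price can be learned under arbitrarily varying demand at the same rate, up to logarithms, as without congestion. When it forgets slowly, slot-level policies pay a further factor of up to $T^{1/12}$. Three questions remain.
\begin{itemize}
\item[$\circ$] Theorem~\ref{thm:long} is proved only for slot-level policies. An operator who sees exact arrival times can read the phase of the server. We do not know whether such an operator can achieve $T^{2/3}$ without fading memory.
\item[$\circ$] Proposition~\ref{prop:forget} needs light tails. Its proof waits for the whole system to empty, so its constant can be very large in heavy traffic or with many servers. Theorem~\ref{thm:main} needs only coalescence, and would benefit directly from sharper estimates.
\item[$\circ$] Our benchmark does not react to the workload. Competing with workload-dependent prices would need a substitute for the revenue comparison in Lemma~\ref{lem:R1}.
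\end{itemize}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:forget}}\label{app:forget}

We bound all schedules at once by a recursion that does not involve prices, in the spirit of \cite{Moy}. We then use the Lyapunov argument of \cite{HM}. Put $U_0=0$ and
\[
U_{m+1}=\min\Bigl\{(U_m-1)^++X_m,\ \max\{U_m-1+Y_m,\ w+X_m\}\Bigr\}.
\]
By induction, every workload at time $m$ is at most $U_m$, under every schedule. Indeed, the first expression in the minimum is always an upper bound. For the second, consider one server. If it receives in slot $m$ a customer not counted in $Y_m$, its workload just before is at most $w$, so it ends the slot with at most $w+X_m$. Otherwise it ends with at most $(U_m-1)^++Y_m$, and $Y_m\le w+X_m$.

Call slot $m$ a {\it reset} if $U_m+X_m<1$. Consider a single-server queue that starts the slot with workload $U_m$ and admits every potential customer. It dominates the largest workload under every schedule. In a reset slot it is empty at some instant, and at that instant the system is empty under all schedules. It therefore suffices to show that a window contains no reset with probability exponentially small in its length.

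Let $\mathcal F_m$ be generated by the slots before $m$, and let $b=c_0e^{\theta w}/(1-\rho)$. The second expression in the recursion gives, for all $k\ge1$,
\[
\E[e^{\theta U_{m+k}}\mid\mathcal F_m]\le\rho^ke^{\theta U_m}+b .
\]
In particular $\E e^{\theta U_m}\le1+b$. Choose $u>0$ with $b\le(1-\rho)e^{\theta u}/2$, and put $k=\lceil3u/2\rceil+1$. If $X_m\le1/3$, then $U_{m+1}\le\max\{U_m-2/3,\,1/3\}$. So if $U_m\le u$, one of the slots $m,\dots,m+k-1$ is a reset with conditional probability at least $\delta^k$.

Fix $a$ and put $\kappa=2b\delta^{-k}$. For $m\ge a$ let
\[
\Gamma_m:=(e^{\theta U_m}+\kappa)\,\one\{\text{no reset among the slots }a,\dots,m-1\}.
\]
On the event $\{\Gamma_m>0\}$,
\[
\E[\Gamma_{m+k}\mid\mathcal F_m]\le
\begin{cases}
\rho e^{\theta U_m}+\kappa(1-\delta^k/2), & U_m\le u,\\[2pt]
\frac12(1+\rho)e^{\theta U_m}+\kappa, & U_m>u.
\end{cases}
\]
In both cases the bound is at most $\rho_*\Gamma_m$, for a constant $\rho_*<1$. Since $\kappa\ge1$, the probability of no reset in $jk$ consecutive slots is at most $(1+b+\kappa)\rho_*^j$. This is below $T^{-2}$ for $j$ of order $\log T$. \qed

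\subsection{Proof of Proposition~\ref{prop:batch}}\label{app:batch}

Condition on the demand, and put $u=\lceil w+S_{\max}\rceil$. No workload ever exceeds $u$. Let $K=\lceil T^{1/4}\rceil$, and divide time into $n=\lfloor T/K\rfloor$ blocks of $K$ slots. Let $f_j(x,p)$ be the expected number of joiners in block $j$ at price $p$, starting from workloads $x$. We claim that
\begin{equation}\label{eq:f}
f_j(0,p)-\Lambda u\le f_j(x,p)\le f_j(0,p).
\end{equation}
The upper bound is Lemma~\ref{lem:mono}. For the lower bound, start from $x$ and post the price $\infty$ during the first $u$ slots. By the lemma this can only lower the expected count. It also empties the system. By the lemma again, the rest of the block then has at least as many expected joiners as it has in the system started empty. The latter system has at most $\Lambda u$ joiners in the first $u$ slots. This proves \eqref{eq:f}.

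Run Exp3 on the prices $k/K$, $0\le k<K$, with one draw per block. Let $\gamma_j(k)\in[0,\Lambda K]$ be the revenue that price $k/K$ would earn in block $j$ from the actual workloads at its start. For rewards in $[0,1]$ that may depend on the player's earlier actions, Exp3 has expected total reward within $\sqrt{2nK\log K}$ of that of every fixed arm \cite[Theorem 3.1]{BC}. Hence, for every $k$,
\[
\E\,\Phi[0,T)\ge\E\sum_j\gamma_j(k)-\Lambda K\sqrt{2T\log K}.
\]
Given $p$, choose $k$ with $k/K\le p\le(k+1)/K$. By \eqref{eq:f} and Lemma~\ref{lem:mono}, $\E\gamma_j(k)\ge pf_j(0,p)-\Lambda-\Lambda u$. By \eqref{eq:f}, the fixed price $p$ earns at most $pf_j(0,p)$ in block $j$ in expectation. Thus
\[
R_1(T)\le\Lambda K\sqrt{2T\log K}+n\Lambda(1+u)+\Lambda K,
\]
which has the stated order. \qed

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

{\it Part (a).} Let the intensity be $\lambda$, and let the customers ignore the waiting time, so that $\bar H\equiv1$. Consider first an interval of length $U\ge1$. Put $J=\lceil4(1+\lambda U)^{1/3}\rceil$ and $y_i=(J+i)/(2J)$ for $0\le i\le J$.

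Let the joining probability $H^0(p)$ equal $1$ for $p\le1/2$, and $1/(2y_i)$ on $(y_{i-1},y_i]$. Let $H^i$ be the same, except that it equals $1/(2y_{i-1})$ on $(y_{i-1},y_i]$. Under $H^i$, the price $y_i$ is optimal and earns at least $\lambda/2+\lambda/(4J)$ per unit time. Every price outside $(y_{i-1},y_i]$ earns at most $\lambda/2$.

Let $U_i$ be the time for which the policy posts a price in $(y_{i-1},y_i]$. Choose $i$ with $\E_0U_i\le U/J$. We have $|H^i-H^0|\le1/J$ and $H^i\ge1/2$. Poisson processes with rates $\alpha$ and $\beta$ have relative entropy at most $(\alpha-\beta)^2/\beta$ per unit time. The laws of the observations therefore satisfy
\[
\KL(\Pp_0\|\Pp_i)\le2\lambda\,\E_0U_i/J^2\le1/32 .
\]
By Pinsker's inequality, $\E_iU_i\le U/J+U/8\le U/2$. The regret on the interval is thus at least $\lambda U/(8J)\ge c\,U^{2/3}$.

Now take $M$ consecutive intervals of length $\lfloor T/M\rfloor$, and let nobody join after them. Choose their joining probabilities one after another. Once the earlier ones are fixed, the past acts only as randomization for the policy, so the bound applies to each interval. Summing gives (a).

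\medskip
{\it Part (b).} We use the following result \cite[Theorem 2]{DDKP}. Consider a two-armed bandit with $T\ge6$ rounds, in which the first action and each change of arm cost $1$. For every randomized player there are deterministic gains $g_t(\cdot)\in[0,1]$ for which the expected regret, including these costs, is at least $T^{2/3}/(100\log_2T)$.

Call the arms {\sf lo} and {\sf hi}. Given the gains, draw independent Bernoulli variables $\alpha_t$ and $\beta_t$ with means $(3+g_t({\sf hi}))/4$ and $g_t({\sf lo})/3$. At each integer time $t<T$ the following customers arrive, in this order:
\begin{itemize}
\item[$\circ$] $3+\alpha_t$ with valuation $1$ and patience $0$;
\item[$\circ$] two with valuation $3/4$ and patience $1/5$;
\item[$\circ$] $1+\beta_t$ with valuation $3/4$ and patience $3/5$.
\end{itemize}
Suppose that at time $t$ there are $m_t\in\{0,1,2\}$ servers with workload $1/5$, and that the others are idle.

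If the price is at most $3/4$ (action {\sf lo}), the first two groups give exactly one job to each server. At least two servers then have workload $3/5$, so the whole third group joins. There are $5+\beta_t$ joiners, and $m_{t+1}=1+\beta_t$. If the price exceeds $3/4$ (action {\sf hi}), there are $\min\{3+\alpha_t,4-m_t\}$ joiners, and $m_{t+1}=0$. In both cases the next state has the assumed form and does not depend on $m_t$. So memory fades within one slot.

The observations in slot $t$ can be simulated from $m_t$ and the gain of the chosen action alone. A pricing policy therefore defines a bandit player. The expected revenue of action $e$ is at most $15/4+g_t(e)/4$, with equality throughout for the fixed prices $3/4$ and $1$. When {\sf hi} follows {\sf lo}, we have $m_t\ge1$, and the revenue is at most $3$. This is at least $3/4$ below the bound just given.

If there are $Z$ changes from {\sf lo} to {\sf hi}, the bandit player pays at most $2Z+2$ in switching costs. Hence $4R_1(T)$ is at least the bandit regret minus $2$, which proves (b). \qed

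\subsection{Proof of Theorem~\ref{thm:long}}\label{app:long}

{\it Step 1: Frames.} Divide each slot into $32$ ticks, so that a service takes four ticks. All customers have patience zero, and valuation $-1$ means that the customer is absent. At the boundary between two of the patterns below, the server is {\it early} if its workload is $0$, and {\it late} if its workload is two ticks. Let $p$ be the price in the current slot.

The pattern $\mathsf H(r)$ lasts eight ticks. It has customers of valuation $r$ at ticks $0,2$, and customers of valuation $1$ at ticks $1,3,4,6$. Its effect is as follows.
\begin{center}
\begin{tabular}{llll}
price & state at entry & ticks of joiners & state at exit\\ \hline
$p\le r$ & early & $0,4$ & early\\
$p\le r$ & late & $2,6$ & late\\
$p>r$ & early & $1,6$ & late\\
$p>r$ & late & $3$ & early
\end{tabular}
\end{center}
A {\it frame} lasts sixteen ticks. The frame $\mathsf F(r,r')$ is $\mathsf H(r)$ followed by $\mathsf H(r')$. The frame $\mathsf R(r)$ has a customer of valuation $r$ at tick $0$, and customers of valuation $1$ at ticks $6,10,14$. Three facts follow directly.
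\begin{itemize}
\item[(i)] $\mathsf F(r,r)$ yields $3+\one\{p\le r\}$ sales and preserves the state.
\item[(ii)] If $r<r'$ and the server enters late, $\mathsf F(r,r')$ yields $3+\one\{p\le r\}$ sales. The server exits early if and only if $r<p\le r'$.
\item[(iii)] $\mathsf R(r)$ yields $3+\one\{\text{early at entry},\ p\le r\}$ sales, and the server exits late.
\end{itemize}
Each slot consists of two frames, and so has at most $24$ customers.

\medskip
{\it Step 2: Instances.} Put $K=2\lceil25(T/L)^{1/3}\rceil$. Since $L\le T^{1/4}$, we have $K\ge50L$. Let $y_i=6/7+i/(7K)$ for $0\le i\le K$, and $I_i=(y_{i-1},y_i]$. For each slot $t$ draw independent $r_t\in\{y_0,\dots,y_{K-1}\}$ and $r'_t\in[6/7,1]$ with
\[
\Pp(r_t\ge y_i)=6/y_i-6,\qquad \Pp(r'_t\ge p)=6/(7p)\quad\text{for }6/7\le p\le1 .
\]
Then
\begin{equation}\label{eq:atom}
\frac6{7K}\le\Pp(r_t=y_{i-1})\le\frac7{6K}\qquad\text{for }1\le i\le K .
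\end{equation}
For every price $p$, with equality at each $y_i$,
\begin{equation}\label{eq:tie}
p\,(6+\Pp(r_t\ge p))\le6,\qquad p\,\Pp(r'_t\ge p)\le6/7 .
\end{equation}
Let $\nu$ be the distribution on $\{0,\dots,L\}$ given by $\nu(j)=c\,m_j^2$, where $m_j=1+\min\{j,L-j\}$ and $c$ is the normalizing constant. By symmetry, $\nu(L)\le1/2$.

There are $n=\lfloor T/(2L)\rfloor$ independent blocks, and no customers after them. A block consists of $L$ {\it deposit} slots followed by $L$ {\it payout} slots. For $K/2<i\le K$, a block of instance $i$ is built as follows.
\begin{itemize}
\item[$\circ$] The second frame of slot $t$ is $\mathsf F(r_t,r_t)$, with one exception. In the first deposit slot with $r_t=y_{i-1}$, if there is one, it is $\mathsf F(y_{i-1},y_i)$.
\item[$\circ$] The first frame of the block is $\mathsf R(-1)$. The other deposit slots begin with $\mathsf F(-1,-1)$.
\item[$\circ$] Draw $Z\sim\nu$ and a uniformly random ordering of the payout slots. The first $Z$ slots in this ordering begin with $\mathsf F(r'_t,r'_t)$. The next one, if $Z<L$, begins with $\mathsf R(r'_t)$. The others begin with $\mathsf F(-1,-1)$.
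\end{itemize}
Instance $0$ is the same without the exception. Under any schedule, the frame $\mathsf R(-1)$ leaves the server late. Every window of $2L$ slots contains such a frame or a slot without customers. Hence memory fades within $2L$ for every realization.

\medskip
{\it Step 3: Revenue.} Call a block {\it charged} if its exceptional slot exists and the price in that slot lies in $I_i$. By (i) and (ii), the server begins the payout slots early exactly when the block is charged. Call the first $Z$ payout slots in the ordering {\it active}, together with the next one if it exists and the block is charged. By (i)--(iii), the number of sales in slot $t$ of a block, at price $p_t$, is
\begin{equation}\label{eq:sales}
6+\one\{p_t\le r_t\}+\one\{t\text{ active}\}\,\one\{p_t\le r'_t\}.
\end{equation}
The pair $(r_t,r'_t)$ is independent of the pair formed by $p_t$ and the indicator that $t$ is active. Let $\Xi$ be the number of charged blocks. By \eqref{eq:tie}, the expected revenue of a slot-level policy is at most
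\[
12nL+\tfrac67\bigl(n\,\E Z+(1-\nu(L))\,\E\,\Xi\bigr),
\]
with equality for the fixed price $y_i$. For that price, \eqref{eq:atom} gives
\[
\E\,\Xi\ge n\bigl(1-e^{-6L/(7K)}\bigr)\ge\frac{3nL}{4K}.
\]
For the given policy, let $\Delta_i$ be the number of deposit slots with price in $I_i$. Then \eqref{eq:atom} gives $\E_i\,\Xi\le7\,\E_i\Delta_i/(6K)$.

In Step~4 we find an $i$ with $\E_i\Delta_i\le nL/4$. For this $i$, the regret against $y_i$ is at least
\[
\frac37\Bigl(\frac34-\frac7{24}\Bigr)\frac{nL}K\ge\frac{nL}{7K}\ge\frac{L^{1/3}T^{2/3}}{1500},
\]
where we used $nL\ge T/4$ and $K\le52(T/L)^{1/3}$. Some realization of the list has at least this regret.

\medskip
{\it Step 4: Information.} Let the {\it record} consist of the policy's randomization, followed for each block by the sales in its deposit slots, its set of active slots, and the values $(r_t,r'_t)$ of its payout slots. By \eqref{eq:sales}, the record determines all prices. Let $\Pp_i$ be its law in instance $i$. Each component has the same conditional law under $\Pp_0$ and $\Pp_i$, given the earlier ones, except for the active sets.

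Given its size, an active set is uniformly distributed. Under $\Pp_0$ the size has law $\nu$. Under $\Pp_i$ it has law $\nu_\xi:=(1-\xi)\nu+\xi\nu^+$. Here $\nu^+$ is the law of $\min\{Z+1,L\}$, and $\xi$ is the conditional probability that the block is charged, given the record so far.

To bound $\xi$, note that the record so far reveals about the $r_t$ of the current deposit slots only whether $r_t\ge p_t$. If $p_t\in I_i$, then $\Pp(r_t<p_t)=7-6/y_i\ge1/2$, because $y_i\ge13/14$. Let $L_i\le L$ be the number of deposit slots of the block with price in $I_i$. A union bound and \eqref{eq:atom} give
\[
\xi\le\frac{7L_i}{3K}\le\frac12 .
\]
Thus $\nu_\xi\ge\nu/2$. Bounding relative entropy by the chi-square distance,
\[
\KL(\nu\|\nu_\xi)\le2\xi^2\sum_{j=0}^L\frac{(\nu(j)-\nu^+(j))^2}{\nu(j)} .
\]
The term $j=0$ equals $c$, and the term $j=L$ is at most $16c$. Every other term is at most $9c$, since $|m_j-m_{j-1}|\le1$ and $m_{j-1}\le2m_j$. The $m_j$ have average at least $L/4$, so $1/c\ge L^3/16$. The sum is therefore at most $17cL\le272/L^2$, and
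\[
\KL(\nu\|\nu_\xi)\le\frac{544\,\xi^2}{L^2}\le\frac{3000\,L_i}{K^2L}.
\]
Choose $i>K/2$ with $\E_0\Delta_i\le2nL/K$. By the chain rule,
\[
\KL(\Pp_0\|\Pp_i)\le\frac{3000\,\E_0\Delta_i}{K^2L}\le\frac{3000\,T}{LK^3}\le\frac1{32}.
\]
Since $0\le\Delta_i\le nL$, Pinsker's inequality gives $\E_i\Delta_i\le2nL/K+nL/8\le nL/4$, as required. \qed

\end{document}
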